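\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\M}{\mathcal M}
\newcommand{\V}{\mathcal V}
\newcommand{\W}{\mathcal W}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ri}{\mathrm{ri}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}

\title{An Elementary Proof of Null Calibration for\\ Geometric Information Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Geometric information decomposition describes a weighted empirical measure by the entropy gaps between nested maximum-entropy fits. You and Cho show that each gap is a KL divergence and that the estimate of a zero gap has a Gaussian quadratic-form limit. Their proof of the limit expands an implicitly defined entropy function to second order. We prove both results, under the same hypotheses, without differentiating that function. A linear tilt $(1+s)p$ of the null density bounds it from above. The exponential tilt $e^sp$, with the same explicit $s$, bounds it from below. The two bounds agree to second order. The argument uses no diffeomorphism theorem, Legendre Hessian, block inversion, or consistency of fitted parameters. It also gives a deterministic cubic bound on the remainder.
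\end{abstract}

% =============================================================
\section{INTRODUCTION}

Let $x_1,\ldots,x_n$ lie on a sphere or another compact manifold with uniform law $\nu$. Nonnegative weights with unit sum define the measure
\begin{equation}
  \widehat P_w=\sum_{i=1}^n w_i\delta_{x_i}.
  \label{eq:empirical}
\end{equation}
\citet{you2026} summarize such a measure by fitting maximum-entropy densities to growing sets of features. For a law $P$, the fit at level $L$ has divergence $D_L(P)$ from $\nu$. The gaps $I_L=D_L-D_{L-1}$ form their geometric information decomposition.

Two theorems support this method. The KL-gap identity, their Theorem~1, shows that $I_L$ is the divergence between consecutive fits. Null calibration, their Theorem~8, builds on that identity to find the limit law of $I_L(\widehat P_w)$ when $I_L(P)=0$. We treat null calibration as the main theorem and prove both from the definitions.

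The difficulty is that the fitted density has no closed form. You and Cho handle it through the smooth theory of exponential families. They cite the theorem that the mean map is a diffeomorphism. They then use the Hessians of two convex conjugates, subtract these by block inversion, and apply a multivariate Taylor expansion.

The theorem, however, concerns only the optimal \emph{value} of the entropy problem. Trial functions suffice to locate that value. Let $p$ be the null density, and let $Q$ be a law with nearby moments. A linear system gives a centered feature $s$ for which $(1+s)p$ has exactly the moments of $Q$. Gibbs' inequality then yields
\begin{equation}
  \E_p[1+s^2-e^s]
  \;\le\; D_L(Q)-\int\log p\,dQ
  \;\le\; \E_p[(1+s)\log(1+s)].
  \label{eq:idea}
\end{equation}
Both ends equal $\frac12\E_ps^2$ up to a cubic error. Under the null, the same $p$ serves at levels $L-1$ and $L$. The integral of $\log p$ therefore cancels in the gap, and the required quadratic form remains.

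\paragraph{Contributions.}
We derive the full null-calibration theorem from \eqref{eq:idea}. Arbitrary rates, dependent data, singular limiting covariances, and misspecified models are all covered, as in the original statement. Existence of the fits is proved directly, so no exponential-family theory is assumed. The same proof bounds the finite-sample difference between the fitted gap and its quadratic surrogate.

% =============================================================
\section{RELATED WORK}

\paragraph{Information projection.}
The KL-gap identity is a case of the Pythagorean relation of \citet{csiszar1975}. \citet{amari2001} developed its hierarchical form. We keep the classical one-line derivation, which You and Cho also use. Obtaining the projection from a coercive dual problem is likewise standard. We need only this existence statement, rather than the full mean-value parametrization in \citet{brown1986}.

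\paragraph{Likelihood-ratio limits.}
With equal weights, $2nI_L(\widehat P_w)$ is a likelihood-ratio statistic. Its chi-square limit goes back to \citet{wilks1938}. Misspecified models and weighted chi-square limits are treated by \citet{foutz1977}, \citet{kent1982}, and \citet{vuong1989}. The usual proofs first localize the fitted parameter and then expand the likelihood. \citet{spokoiny2012} gives a finite-sample version based on quadratic bracketing of the likelihood process. These results cover far more general models than ours. \citet{chardon2026} use convex duality to bound likelihood ratios in logistic regression without controlling the estimator. The residual features in our proof are the effective scores of \citet{neyman1959}.

\paragraph{Quadratic approximations of entropy.}
The closest earlier idea is due to \citet{hyvarinen1998}. He approximates a near-Gaussian maximum-entropy density by a linear tilt and obtains a quadratic approximation to its entropy. Here the linear tilt serves as an exactly feasible competitor, and a dual bound controls its error. That dual bound is the familiar variational inequality for relative entropy. Comparing a smooth divergence with a quadratic one is also a standard device in generalized empirical likelihood \citep{duchi2021}. \citet{barron1991} control information projections through the ratio of the supremum and $L^2$ norms on the feature space. The same ratio enters our remainder. Our contribution is the combination of these known devices into a short proof.

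% =============================================================
\section{SETUP}

We work in the setting of \citet{you2026}. The space $M$ is a compact connected Riemannian manifold without boundary, and $\nu$ is its volume measure scaled to mass one. Densities are probability densities relative to $\nu$, and we identify them with their measures inside $\KL$. We write $Q(f)=\int f\,dQ$ for a law $Q$ and $\E_pf=\nu(pf)$ for a density $p$.

The feature spaces $\{0\}=\V_0\subset\V_1\subset\cdots$ have finite dimensions $q_k$. Their elements are continuous and have $\nu$-mean zero. The entries of $\phi_k$ form a basis of $\V_k$. Put
\[
  \W_k=\R\oplus\V_k,\qquad
  m_k(Q)=Q(\phi_k),\qquad
  \M_k=\conv\,\phi_k(M).
\]
Every nonzero feature is continuous and nonconstant, and $\nu$ has full support. Hence $\Var_p(\phi_k)$ is positive definite for every positive density $p$. In particular, the minimality assumption of You and Cho holds automatically.

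A density $r$ \emph{matches $Q$ at level $k$} if $\E_rf=Q(f)$ for all $f\in\W_k$. The law $Q$ is \emph{interior at level $k$} if $m_k(Q)\in\ri(\M_k)$. Equivalently,
\begin{equation}
  Q(f)<\max_M f\qquad\text{for every nonconstant }f\in\W_k.
  \label{eq:interior}
\end{equation}
Indeed, $m_k(Q)$ belongs to the compact convex set $\M_k$. A point of a convex set lies outside its relative interior exactly when it maximizes a linear function that is nonconstant on the set \citep[Corollary~11.6.2]{rockafellar1970}. By \eqref{eq:interior}, interiority passes to lower levels. It also holds whenever a positive density matches $Q$.

Gibbs' inequality will be used in its unnormalized form. For a density $r$ and a positive continuous function $g$,
\begin{equation}
  \nu(r\log r)\ge\nu(r\log g)+1-\nu(g),
  \label{eq:gibbs}
\end{equation}
with equality only when $r=g$ almost everywhere. This is the integral of the scalar inequality $a\log(a/b)\ge a-b$.

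% =============================================================
\section{GEOMETRIC INFORMATION DECOMPOSITION}

\subsection{Projections and gaps}

The projection $p_k^Q$ minimizes $\nu(r\log r)$ over densities $r$ that match $Q$ at level $k$. The minimum is the entropy deficit $D_k(Q)$, and the gap is $I_k(Q)=D_k(Q)-D_{k-1}(Q)$. All proofs are in Appendix~\ref{app:proofs}.

\begin{theorem}[Existence and KL-gap identity]
\label{thm:gap}
Let $P$ be interior at level $L$. For each $k\le L$, the projection $p_k^P$ exists, is unique, and satisfies $\log p_k^P\in\W_k$. For $1\le k\le L$,
\[
  I_k(P)=\KL(p_k^P\,\|\,p_{k-1}^P).
\]
In particular, $0=D_0(P)\le\cdots\le D_L(P)$ and $D_L(P)=\sum_{k=1}^LI_k(P)$.
\end{theorem}

\subsection{A two-sided bound for the deficit}

The next proposition replaces the differential calculus of $D_k$.

\begin{proposition}[Two-tilt bound]
\label{prop:tilt}
Let $p$ be a density with $\log p\in\W_k$, and let $s\in\W_k$ satisfy $\norm{s}_\infty<1$. Suppose that a law $Q$ obeys
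\[
  Q(f)=\E_p[(1+s)f]\qquad\text{for all }f\in\W_k.
\]
Then $Q$ is interior at level $k$, and
\begin{equation}
  \Bigl|D_k(Q)-Q(\log p)-\tfrac12\E_ps^2\Bigr|\le\tfrac12\E_p|s|^3.
  \label{eq:tilt}
\end{equation}
\end{proposition}

% =============================================================
\section{ESTIMATION THEORY}

Now let the measure in \eqref{eq:empirical} be random. Write $\widehat m_L=m_L(\widehat P_w)$ and $\widehat I_L=I_L(\widehat P_w)$. When $\widehat P_w$ is not interior, $\widehat I_L$ may be given any value.

Choose the basis $\phi_L=(u,v)$ so that $u$ is a basis of $\V_{L-1}$. The block $v$ has $q=q_L-q_{L-1}$ entries. For $L=1$, the block $u$ is empty and terms involving it are omitted.

\begin{theorem}[Null calibration]
\label{thm:null}
Let $P$ be interior at level $L\ge1$. Then $I_L(P)=0$ if and only if $p_L^P=p_{L-1}^P$. Assume this holds, call the common density $p$, and set
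\[
  \mathcal J_0=\Var_p(\phi_L)=
  \begin{pmatrix}J_{uu}&J_{uv}\\J_{vu}&J_{vv}\end{pmatrix},\qquad
  \mathcal S=J_{vv}-J_{vu}J_{uu}^{-1}J_{uv},\qquad
  \mathcal N_0=\begin{pmatrix}-J_{vu}J_{uu}^{-1}&\Id_q\end{pmatrix}.
\]
The matrices $J_{uu}$ and $\mathcal S$ are positive definite. If $a_n\to\infty$ and $a_n\{\widehat m_L-m_L(P)\}\Rightarrow Z\sim N(0,\Sigma_L)$, then
\begin{equation}
  a_n^2\widehat I_L\Rightarrow\tfrac12Z^\top\mathcal N_0^\top\mathcal S^{-1}\mathcal N_0Z.
  \label{eq:limit}
\end{equation}
The limit has the law of $\sum_{j=1}^q\omega_jG_j^2$, where the $G_j$ are independent standard normals and the $\omega_j$ are the eigenvalues of
\[
  \Omega=\tfrac12\mathcal S^{-1/2}\mathcal N_0\Sigma_L\mathcal N_0^\top\mathcal S^{-1/2}.
\]
For equally weighted i.i.d.\ draws from $p$, the hypothesis holds with $a_n=\sqrt n$ and $\Sigma_L=\mathcal J_0$, and $2n\widehat I_L\Rightarrow\chi_q^2$.
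\end{theorem}

The original statement ends with the remark that cone restrictions can lead to a chi-bar-square law \citep{self1987}. That remark concerns a modified estimator. Appendix~\ref{app:cone} verifies it with an example.

Keeping track of one constant in the proof gives a finite-sample statement.

\begin{proposition}[Deterministic remainder]
\label{prop:remainder}
Under the null of Theorem~\ref{thm:null}, let $K$ satisfy $\norm{f}_\infty\le K(\E_pf^2)^{1/2}$ for all $f\in\W_L$ with $\E_pf=0$. For a law $Q$, put
\[
  \delta=(\delta_u,\delta_v)=m_L(Q)-m_L(P),\qquad
  T=\delta^\top\mathcal N_0^\top\mathcal S^{-1}\mathcal N_0\delta,\qquad
  \Delta=(\delta_u^\top J_{uu}^{-1}\delta_u+T)^{1/2}.
\]
If $K\Delta<1$, then $Q$ is interior at level $L$ and $|I_L(Q)-T/2|\le K\Delta^3$.
\end{proposition}

% =============================================================
\section{THE SPHERE: AN EXPLICIT REMAINDER}

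Take $M=S^{d-1}$ and $P=\nu$. Let $\phi_L$ list real orthonormal spherical harmonics $Y_{\ell j}$ of degrees $1$ through $L$. Then $p\equiv1$ and $\mathcal J_0$ is the identity. The function $\norm{\phi_L}^2$ is rotation invariant with mean $q_L$, so it equals $q_L$ everywhere. By Cauchy--Schwarz, we may take $K=\sqrt{q_L}$.

Write $b_\ell=\sum_j\widehat P_w(Y_{\ell j})^2$ and $B=b_1+\cdots+b_L$. Proposition~\ref{prop:remainder} becomes
\[
  \bigl|\widehat I_L-b_L/2\bigr|\le\sqrt{q_L}\,B^{3/2}
  \qquad\text{whenever }q_LB<1.
\]
This holds for all points and weights, and its condition can be checked from the data. On $S^2$, the quantity $b_2/2$ is the surrogate $\widetilde I_2$ in the calibration experiment of You and Cho. That experiment leaves $\widehat I_2-\widetilde I_2$ unassessed. The display bounds it with $q_2=8$.

% =============================================================
\section{DISCUSSION}

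Table~\ref{tab:compare} compares our argument with that of You and Cho, the most direct earlier proof known to us. The saving comes from never asking how the fitted parameter depends on the moments. The last step of Theorem~\ref{thm:gap} was already a single line, and we claim no improvement there.

\begin{table}[ht]
\centering
\caption{Ingredients of the two proofs of null calibration.}
\label{tab:compare}
\small
\begin{tabular}{@{}lll@{}}
\toprule
Step & \citet{you2026} & This paper\\
\midrule
Projections & Cited diffeomorphism theorem & A coercive function has a minimum\\
Quadratic term & Hessian of a convex conjugate & Two trial functions\\
Subtracting levels & Block inverse formula & $\E(s+t)^2-\E s^2=\E t^2$\\
Remainder & Multivariate Taylor theorem, $o_p(a_n^{-2})$ & Two scalar series, $O_p(a_n^{-3})$\\
\bottomrule
\end{tabular}
\end{table}

The general proofs apply on any compact metric space with a reference law of full support. Bounded features are essential to the method because they keep the linear tilt positive. Unbounded features would need a further argument.

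% =============================================================
% =============================================================
\appendix
\section{PROOFS}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:gap}}

Fix $k\le L$. The map $f\mapsto\nu\{(f-P(f))_+\}$ on $\V_k$ is continuous and positively homogeneous. It is positive for $f\ne0$, by \eqref{eq:interior} and full support. Compactness of the unit sphere of $\V_k$ gives $c>0$ with
\[
  \nu\bigl(e^{f-P(f)}\bigr)\ge\nu\{(f-P(f))_+\}\ge c\norm{f}_\infty.
\]
The left side therefore has a minimizer $f\in\V_k$. Its derivative in each direction $g\in\V_k$ vanishes there, so $\nu\{(g-P(g))e^f\}=0$. Thus $p=e^f/\nu(e^f)$ matches $P$ at level $k$, and $\log p\in\W_k$.

Any density $r$ matching $P$ at level $k$ has $\nu(r\log p)=\nu(p\log p)$. Hence
\begin{equation}
  \nu(r\log r)-\nu(p\log p)=\KL(r\,\|\,p).
  \label{eq:pyth}
\end{equation}
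By \eqref{eq:gibbs}, the right side is positive unless $r=p$. So $p$ is the unique projection $p_k^P$. For $k<L$, taking $r=p_{k+1}^P$ in \eqref{eq:pyth} gives the gap identity. The gaps are therefore nonnegative. They sum to $D_L(P)$ because $p_0^P\equiv1$. \qed

\subsection{Proof of Proposition~\ref{prop:tilt}}

Taking $f=1$ and $f=s$ in the hypothesis gives $\E_ps=0$ and $Q(s)=\E_ps^2$.

The linear tilt $r=(1+s)p$ is a positive density matching $Q$. Hence $Q$ is interior, and
\[
  D_k(Q)\le\nu(r\log r)=Q(\log p)+\E_p[(1+s)\log(1+s)].
\]
The exponential tilt $g=e^sp$ has $\log g\in\W_k$. Applying \eqref{eq:gibbs} to $p_k^Q$ and $g$ gives
\[
  D_k(Q)\ge Q(\log g)+1-\nu(g)=Q(\log p)+\E_ps^2-\E_p[e^s-1].
\]
For $|x|<1$,
\[
  (1+x)\log(1+x)=x+\frac{x^2}2+\sum_{j\ge3}\frac{(-x)^j}{j(j-1)},
  \qquad
  e^x-1=x+\frac{x^2}2+\sum_{j\ge3}\frac{x^j}{j!}.
\]
Each sum is at most $|x|^3\sum_{j\ge3}1/\{j(j-1)\}=|x|^3/2$. Substituting $x=s$ and using $\E_ps=0$ proves \eqref{eq:tilt}. \qed

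\subsection{Proof of Theorem~\ref{thm:null}}

The first equivalence follows from Theorem~\ref{thm:gap}. Under the null, $p$ matches $P$ at level $L$, and $\log p\in\W_{L-1}\subset\W_L$. Write $\E=\E_p$. Since $p>0$, both $\mathcal J_0$ and $J_{uu}$ are positive definite. So is $\mathcal S=\mathcal N_0\mathcal J_0\mathcal N_0^\top$, because $\mathcal N_0$ has full row rank.

Center the old features and regress them out of the new ones:
\[
  \bar u=u-\E u,\qquad
  \rho=\mathcal N_0(\phi_L-\E\phi_L)=v-\E v-J_{vu}J_{uu}^{-1}\bar u.
\]
The blocks $1$, $\bar u$, $\rho$ are mutually orthogonal under $\E$, with Gram matrices $1$, $J_{uu}$, $\mathcal S$. The first two span $\W_{L-1}$, and all three span $\W_L$.

Let $Q$ be any law, and put $\delta=(\delta_u,\delta_v)=m_L(Q)-m_L(P)$. Then $Q(\bar u)=\delta_u$ and $Q(\rho)=\mathcal N_0\delta$. Define
\[
  s=\delta_u^\top J_{uu}^{-1}\bar u,\qquad
  t=(\mathcal N_0\delta)^\top\mathcal S^{-1}\rho.
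\]
Both are $O(\norm{\delta})$ in supremum norm. For small $\delta$, we thus have $\norm{s}_\infty<1$ and $\norm{s+t}_\infty<1$. Testing against the blocks shows that $(1+s)p$ matches $Q$ at level $L-1$ and that $(1+s+t)p$ matches $Q$ at level $L$.

Apply Proposition~\ref{prop:tilt} at both levels and subtract. The term $Q(\log p)$ cancels, and
\[
  \E(s+t)^2-\E s^2=\E t^2=\delta^\top\mathcal N_0^\top\mathcal S^{-1}\mathcal N_0\delta.
\]
Therefore $Q$ is interior at level $L$, and
\begin{equation}
  \Bigl|I_L(Q)-\tfrac12\delta^\top\mathcal N_0^\top\mathcal S^{-1}\mathcal N_0\delta\Bigr|
  \le\tfrac12\E|s|^3+\tfrac12\E|s+t|^3=O(\norm{\delta}^3).
  \label{eq:expansion}
\end{equation}

Now take $Q=\widehat P_w$, so that $a_n\delta\Rightarrow Z$. With probability tending to one, $\delta$ is small enough for \eqref{eq:expansion}. The error multiplied by $a_n^2$ is $O_p(a_n^{-1})$. Continuous mapping and Slutsky's lemma give \eqref{eq:limit}.

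The limit equals $\norm{(2\mathcal S)^{-1/2}\mathcal N_0Z}^2$. The vector inside the norm is $N(0,\Omega)$, and diagonalizing $\Omega$ gives the weighted sum. For equally weighted i.i.d.\ draws from $p$, the central limit theorem applies with $a_n=\sqrt n$ and $\Sigma_L=\mathcal J_0$. Then $\Omega=\Id_q/2$, so $2n\widehat I_L\Rightarrow\chi_q^2$. \qed

\subsection{Proof of Proposition~\ref{prop:remainder}}

In the preceding proof, $\E s^2\le\E(s+t)^2=\Delta^2$. Both $s$ and $s+t$ are centered, so their supremum norms are at most $K\Delta<1$. Thus $Q$ is interior and the inequality in \eqref{eq:expansion} applies. Each of its two third moments is at most $K\Delta^3$. \qed

\subsection{A cone-restricted example}\label{app:cone}

Take $L=1$, one feature $\phi$, and equally weighted i.i.d.\ draws from $\nu$. On the interior event, Theorem~\ref{thm:gap} and \eqref{eq:gibbs} give
\[
  \widehat I_1=\max_{\lambda\in\R}\{\lambda\widehat m_1-\log\nu(e^{\lambda\phi})\}.
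\]
The objective vanishes at $\lambda=0$. By Jensen's inequality, it is nonpositive when $\lambda\widehat m_1\le0$. Restricting to the cone $\lambda\ge0$ therefore changes the maximum to $\widehat I_1\mathbf 1\{\widehat m_1>0\}$. By \eqref{eq:expansion}, $2n$ times this quantity converges in law to $\max(G,0)^2$ for a standard normal $G$. This is the chi-bar-square law that mixes a point mass at zero and $\chi_1^2$ with equal weights.

\end{document}
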